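# A SHORT PROOF OF STRONG CONVERGENCE FOR INERTIAL TSENG ALGORITHMS FOR VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wairojjana, Pholasa, Khunpanuk and Pakkaranang proposed two inertial Tseng algorithms for finding the minimum-norm common solution of a monotone Lipschitz variational inequality and a fixed point problem for a $\rho$-demicontractive mapping $\mathcal Q$, with $I-\mathcal Q$ demiclosed at zero. We give a short, self-contained proof of their strong convergence theorem. It needs no preliminary bound on the iterates, no lemma of Maingé or Saejung–Yotkaew type, and no weak continuity of the operator. As printed, the theorem lacks a hypothesis on the relaxation parameters $\alpha_k$, and we show by example that it is false without one. The original proof tacitly uses $\liminf\alpha_k(1-\rho-\alpha_k)>0$. We assume only the weaker condition $\varsigma_k=o\big(\alpha_k(1-\rho-\alpha_k)\big)$, where $\varsigma_k$ is the anchoring parameter.

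**2020 Mathematics Subject Classification:** 47J25, 47H05, 47H09, 47J20.

**Keywords:** Variational inequality, demicontractive mapping, Tseng's method, minimum-norm solution, strong convergence.

## 1. Introduction

Many constrained models ask for a point that satisfies an equilibrium condition and is also left fixed by a given mapping. Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal X$, and let $\mathcal N,\mathcal Q:\mathcal X\to\mathcal X$. The two problems considered here are

$$\text{find } u\in\mathcal K \text{ with } \langle \mathcal N u,x-u\rangle\ge0\ \text{ for all }x\in\mathcal K, \tag{VIP}$$

$$\text{find } u\in\mathcal X \text{ with } \mathcal Qu=u. \tag{FP}$$

Their solution sets are written $VI(\mathcal K,\mathcal N)$ and $Fix(\mathcal Q)$, and $\Omega$ denotes the intersection.

Korpelevich's extragradient method [5] solves monotone Lipschitz instances of (VIP) with two projections per step, and Tseng's variant [11] uses one. Strong convergence can be obtained by pulling the iterates towards an anchor, as in Halpern's method [4]. Tan, Liu and Qin [9] and Tan, Zhou and Li [10] gave strongly convergent inertial methods for the common solution problem. Following [10], Wairojjana, Pholasa, Khunpanuk and Pakkaranang [13] introduced the two algorithms studied below. Their main result [13, Theorem 3.4] asserts strong convergence to $P_\Omega(0)$.

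The proofs in [9, 13] have four stages:

1. Prove that the iterates are bounded.
2. Bound the residuals by the decrease of the distance to the solution.
3. Derive a second recursion, containing an inner product and several inertial terms.
4. Combine the two estimates through the lemma of Saejung and Yotkaew [8], which builds on Maingé's subsequence technique [6].

General theorems on Halpern iterations, such as that of Aoyama, Kimura and Kohsaka [2], shorten arguments of this kind by moving the work into the quoted result. The recent finite-dimensional analysis of Barros, Behling, Guigues and Santos [3, Lemma 3.1] again uses a special lemma on non-monotone sequences. This suggests a question:

> *Can convergence be read off from a single recursion, with no boundedness argument and no special lemma on real sequences?*

For the algorithms of [13] it can. We expand the squared distance to $u^*=P_\Omega(0)$ and retain a negative quadratic term that the usual estimate discards. If the remainder in the resulting recursion exceeds some $\varepsilon>0$ infinitely often, then the corresponding points are nearly solutions and are shorter than $u^*$. They are therefore bounded automatically, and a weak cluster point is a solution shorter than $u^*$, which is impossible.

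The statement in [13] needs one correction. It allows arbitrary relaxation parameters $\alpha_k\in(0,1-\rho)$, and Example 4.1 shows that it is false in that generality. The passage from (3.29) to (3.30) in [13] uses $\liminf\alpha_k(1-\rho-\alpha_k)>0$. Theorem 3.3 below covers all such parameters, and also some for which this lower limit is zero. It does not require the weak continuity of $\mathcal N$ assumed in [13].

Several ingredients are borrowed. Lemma 3.2 rests on Tseng's estimate [11], solutions of (VIP) are recognized by Minty's argument [7], and the last step of the proof is the simplest case of Xu's lemma [14]. Aoyama [1, Lemma 4.3] absorbs a small perturbation into a moving anchor, as we do with the inertial term. Comparing norms with that of the minimum-norm solution is classical in Tikhonov regularization. Placing the residual, divided by the anchoring parameter, inside the remainder is a device known from work on split feasibility problems; we recall it from [15], an attribution made from memory. Our contribution is to combine these ideas with the retained quadratic term, so that one inequality replaces the four stages.

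Section 2 contains two standard facts with their proofs. Section 3 states the algorithms and proves the theorem. Section 4 gives the counterexample.

## 2. Preliminaries

We use the identity

$$\|(1-t)a+tb\|^2=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2 \tag{2.1}$$

and the projection inequality $\langle a-P_{\mathcal K}a,\,x-P_{\mathcal K}a\rangle\le0$ for $x\in\mathcal K$. Weak convergence is denoted by $\rightharpoonup$.

**Definition 2.1.** The operator $\mathcal N$ is *monotone* if $\langle\mathcal Na-\mathcal Nb,a-b\rangle\ge0$ for all $a,b\in\mathcal X$. For $0\le\rho<1$, a mapping $\mathcal Q$ with a fixed point is *$\rho$-demicontractive* if

$$\|\mathcal Qx-z\|^2\le\|x-z\|^2+\rho\|x-\mathcal Qx\|^2\qquad(x\in\mathcal X,\ z\in Fix(\mathcal Q)).$$

The mapping $I-\mathcal Q$ is *demiclosed at zero* if $x_k\rightharpoonup w$ and $x_k-\mathcal Qx_k\to0$ imply $\mathcal Qw=w$.

**Lemma 2.2.** *Let $\mathcal N$ be monotone and continuous, and let $\mathcal Q$ be $\rho$-demicontractive.*

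(i) *A point $w\in\mathcal K$ solves* (VIP) *if and only if $\langle\mathcal Nx,x-w\rangle\ge0$ for all $x\in\mathcal K$.*

(ii) *A point $z$ solves* (FP) *if and only if $2\langle x-\mathcal Qx,x-z\rangle\ge(1-\rho)\|x-\mathcal Qx\|^2$ for all $x\in\mathcal X$.*

*In particular, $\Omega$ is closed and convex.*

*Proof.* In (i), necessity follows from monotonicity. For sufficiency, replace $x$ by $w+t(x-w)$, divide by $t$, and let $t\downarrow0$. In (ii), necessity is the definition with the square expanded, and sufficiency follows by taking $x=z$. Each of these inequalities defines a closed convex set of points $w$ or $z$. $\square$

## 3. Main results

We assume the following conditions.

- **(N1)** $\Omega\ne\emptyset$.
- **(N2)** $\mathcal N$ is monotone.
- **(N3)** $\mathcal N$ is Lipschitz continuous with constant $L>0$.
- **(N4)** $\mathcal Q$ is $\rho$-demicontractive and $I-\mathcal Q$ is demiclosed at zero.

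The two algorithms of [13] can be written together. Algorithm 1 is the case $\beta_k\equiv0$.

---

**Algorithms 1 and 2**

**STEP 0.** Take $u_0,u_1\in\mathcal X$, $\mu\in(0,1)$ and $\eta_1>0$. Take sequences $\varsigma_k\in(0,1)$, $\alpha_k\in(0,1-\rho)$ and $\chi_k,\beta_k\ge0$ with

$$\varsigma_k\to0,\qquad \sum_k\varsigma_k=\infty,\qquad \chi_k/\varsigma_k\to0,\qquad\sum_k\beta_k<\infty .$$

**STEP 1.** Choose $\theta_k\ge0$ with $\theta_k\|u_k-u_{k-1}\|\le\chi_k$, and put
$$q_k=(1-\varsigma_k)\big(u_k+\theta_k(u_k-u_{k-1})\big).$$

**STEP 2.** $y_k=P_{\mathcal K}(q_k-\eta_k\mathcal Nq_k)$.

**STEP 3.** $p_k=y_k+\eta_k(\mathcal Nq_k-\mathcal Ny_k)$.

**STEP 4.** $u_{k+1}=(1-\alpha_k)p_k+\alpha_k\mathcal Qp_k$.

**STEP 5.** Put
$$\eta_{k+1}=\min\left\{\eta_k+\beta_k,\ \frac{\mu\|q_k-y_k\|}{\|\mathcal Nq_k-\mathcal Ny_k\|}\right\},$$
reading the quotient as $+\infty$ if its denominator is zero. Return to STEP 1 with $k+1$ in place of $k$.

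---

STEP 1 includes the inertial rule of [13]. In STEP 5 we read the symbol $A(y_k)$ of [13] as $\mathcal N(y_k)$ and take $\beta_k\ge0$, as the proofs there do. We omit the instruction to stop when $q_k=y_k$, since that equality says nothing about (FP). Every infinite sequence generated by the algorithms of [13] is therefore covered.

Fix $\nu\in(\mu,1)$ and write $\gamma_k=\alpha_k(1-\rho-\alpha_k)>0$.

**Lemma 3.1.** *Under* (N3), *the sequence $\{\eta_k\}$ has a positive limit, and there is $k_0$ such that*

$$\|p_k-y_k\|\le\nu\|q_k-y_k\|\qquad(k\ge k_0). \tag{3.1}$$

*Proof.* By induction, $\eta_k\ge\min\{\eta_1,\mu/L\}$. The sequence $\eta_k+\sum_{j\ge k}\beta_j$ is nonincreasing, so $\eta_k$ converges to a positive limit. STEPS 3 and 5 give $\|p_k-y_k\|\le\mu(\eta_k/\eta_{k+1})\|q_k-y_k\|$, and $\eta_k/\eta_{k+1}\to1$. $\square$

**Lemma 3.2.** *Under* (N1)–(N4),

$$\langle q_k-p_k,x-y_k\rangle\le\eta_k\langle\mathcal Ny_k,x-y_k\rangle\le\eta_k\langle\mathcal Nx,x-y_k\rangle\qquad(x\in\mathcal K). \tag{3.2}$$

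*Moreover, for $z\in\Omega$ and $k\ge k_0$,*

$$\|u_{k+1}-z\|^2\le\|q_k-z\|^2-r_k, \tag{3.3}$$

*where $r_k:=(1-\nu^2)\|q_k-y_k\|^2+\gamma_k\|p_k-\mathcal Qp_k\|^2$.*

*Proof.* Since $q_k-\eta_k\mathcal Nq_k-y_k=q_k-p_k-\eta_k\mathcal Ny_k$, the first inequality in (3.2) is the projection inequality. The second is monotonicity.

For $x=z$ the right side of (3.2) is nonpositive. Hence, by (3.1),

$$\begin{aligned}\|p_k-z\|^2-\|q_k-z\|^2&=\|p_k-y_k\|^2-\|q_k-y_k\|^2+2\langle q_k-p_k,z-y_k\rangle\\&\le-(1-\nu^2)\|q_k-y_k\|^2 .\end{aligned}$$

Expanding the squared norm of $u_{k+1}-z=(p_k-z)-\alpha_k(p_k-\mathcal Qp_k)$ and using Lemma 2.2(ii) gives

$$\|u_{k+1}-z\|^2\le\|p_k-z\|^2-\gamma_k\|p_k-\mathcal Qp_k\|^2 .$$

Adding the two estimates proves (3.3). $\square$

**Theorem 3.3.** *Assume* (N1)–(N4) *and*

$$\frac{\varsigma_k}{\alpha_k(1-\rho-\alpha_k)}\to0, \tag{A}$$

*which holds in particular if $\liminf\alpha_k(1-\rho-\alpha_k)>0$. Then the sequence $\{u_k\}$ generated by Algorithm 1 or 2 converges strongly to $u^*=P_\Omega(0)$.*

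*Proof.* Put $c_k=\|u_k-u^*\|^2$ and $e_k=(1-\varsigma_k)\theta_k(u_k-u_{k-1})/\varsigma_k$. Then

$$q_k=(1-\varsigma_k)u_k+\varsigma_ke_k,\qquad\|e_k\|\le\chi_k/\varsigma_k\to0 .$$

**Claim 1.** *For $k\ge k_0$,*

$$c_{k+1}\le(1-\varsigma_k)c_k+\varsigma_kb_k,\qquad\text{where }\ b_k:=\|u^*-e_k\|^2-\|q_k-e_k\|^2-\frac{r_k}{\varsigma_k}.$$

By (2.1),

$$\|q_k-u^*\|^2=(1-\varsigma_k)c_k+\varsigma_k\Big(\|u^*-e_k\|^2-(1-\varsigma_k)\|u_k-e_k\|^2\Big).$$

Since $q_k-e_k=(1-\varsigma_k)(u_k-e_k)$, we have $(1-\varsigma_k)\|u_k-e_k\|^2\ge\|q_k-e_k\|^2$. Now apply (3.3) with $z=u^*$.

**Claim 2.** *For each $\varepsilon>0$, we have $b_k\le\varepsilon$ for all large $k$.*

Otherwise, along a subsequence,

$$\|q_k-e_k\|^2+\frac{r_k}{\varsigma_k}<\|u^*-e_k\|^2-\varepsilon\ \longrightarrow\ \|u^*\|^2-\varepsilon. \tag{3.4}$$

On this subsequence $q_k$ is bounded and $r_k=O(\varsigma_k)$. Thus $q_k-y_k\to0$, while $p_k-y_k\to0$ by (3.1) and $p_k-\mathcal Qp_k\to0$ by (A). After passing to a further subsequence, $q_k$, $y_k$ and $p_k$ have a common weak limit $w$.

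Demiclosedness gives $\mathcal Qw=w$, and $w\in\mathcal K$ because $\mathcal K$ is weakly closed. The left side of (3.2) tends to zero and $\lim\eta_k>0$, so $\langle\mathcal Nx,x-w\rangle\ge0$ for all $x\in\mathcal K$. By Lemma 2.2(i), $w\in\Omega$. But $q_k-e_k\rightharpoonup w$, so (3.4) and weak lower semicontinuity of the norm give $\|w\|^2\le\|u^*\|^2-\varepsilon$. This contradicts the definition of $u^*$ and proves Claim 2.

Given $\varepsilon>0$, the two claims provide $n$ such that $c_{k+1}-\varepsilon\le(1-\varsigma_k)(c_k-\varepsilon)$ for all $k\ge n$. Since $\sum\varsigma_k=\infty$,

$$c_{k+1}-\varepsilon\le(c_n-\varepsilon)\prod_{j=n}^k(1-\varsigma_j)\longrightarrow0 .$$

Thus $\limsup c_k\le\varepsilon$ for every $\varepsilon>0$, and $u_k\to u^*$. $\square$

**Remark 3.4.** The theorem in [13] assumes monotonicity, but the abstract of that paper mentions pseudomonotone operators. Theorem 3.3 remains true if (N2) is replaced by the following two assumptions:

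- $\mathcal N$ is pseudomonotone on $\mathcal X$, that is, $\langle\mathcal Na,b-a\rangle\ge0$ implies $\langle\mathcal Nb,b-a\rangle\ge0$.
- $\mathcal N$ is sequentially weakly continuous.

Indeed, Lemma 2.2 still holds, with necessity in (i) coming from pseudomonotonicity. That lemma gives $\langle\mathcal Ny_k,z-y_k\rangle\le0$, so (3.3) follows from the first inequality in (3.2) alone.

It remains to check that $w$ solves (VIP) in Claim 2, for which we adapt an argument of Vuong [12]. If $v:=\mathcal Nw=0$, there is nothing to prove. Otherwise fix $x\in\mathcal K$ and $t>0$. Along the subsequence, the first inequality in (3.2) gives $\liminf\langle\mathcal Ny_k,x-y_k\rangle\ge0$, and $\langle\mathcal Ny_k,v\rangle\to\|v\|^2>0$. So eventually $\langle\mathcal Ny_k,x+tv-y_k\rangle>0$, and hence $\langle\mathcal N(x+tv),x+tv-y_k\rangle\ge0$. Letting $k\to\infty$ and then $t\downarrow0$ gives $\langle\mathcal Nx,x-w\rangle\ge0$, and Lemma 2.2(i) applies.

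## 4. Numerical illustrations

In the first example the iterates are computed in closed form.

**Example 4.1** (Condition (A) cannot be dropped). Let $\mathcal X=\mathcal K=\mathbb R^2$ and

$$\mathcal N(s,t)=(0,t),\qquad\mathcal Q(s,t)=(1,t).$$

The operator $\mathcal N$ is monotone, 1-Lipschitz and weakly continuous. The mapping $\mathcal Q$ is the projection onto a line, so (N4) holds with $\rho=0$. Also $\Omega=\{(1,0)\}$. Choose

$$u_0=u_1=(1,1),\qquad\eta_1=\mu=\tfrac12,\qquad\theta_k=0,\qquad\alpha_k=\varsigma_k=\frac1{k+1},$$

with any admissible $\chi_k$ and $\beta_k$. All the hypotheses printed in [13] are satisfied.

Write $u_k=(s_k,t_k)$. By induction, $\eta_k=\frac12$ and $t_k>0$ for all $k$, and

$$q_k=\tfrac{k}{k+1}(s_k,t_k),\qquad y_k=\tfrac{k}{k+1}\big(s_k,\tfrac12t_k\big),\qquad p_k=\tfrac{k}{k+1}\big(s_k,\tfrac34t_k\big).$$

In particular $q_k\ne y_k$, so the stopping test of [13] is never met. STEP 4 becomes

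$$s_{k+1}=\frac{k^2}{(k+1)^2}\,s_k+\frac1{k+1},\qquad t_{k+1}=\frac{3k}{4(k+1)}\,t_k .$$

Therefore

$$u_k=\left(\frac{k+1}{2k},\ \frac1k\Big(\frac34\Big)^{k-1}\right)\longrightarrow\Big(\frac12,0\Big)\notin\Omega .$$

So [13, Theorem 3.4] fails as printed, for both algorithms. Here $\varsigma_k/\gamma_k=(k+1)/k\le2$, so (A) cannot even be weakened to boundedness of $\varsigma_k/\gamma_k$.

**Example 4.2** (Vanishing relaxation parameters). Keep the data of Example 4.1, but take $\alpha_k=(k+1)^{-1/2}$. Then $\gamma_k\to0$, so the lower bound used in the proof in [13] is unavailable. However,

$$\frac{\varsigma_k}{\gamma_k}=\frac1{\sqrt{k+1}-1}\to0,$$

and Theorem 3.3 gives $u_k\to(1,0)$.

## 5. Conclusion

Under (N1)–(N4) and condition (A), both algorithms of [13] converge strongly to the minimum-norm common solution. Beyond the standard one-step estimates, the proof uses one norm identity, one weak compactness argument and the divergence of $\sum\varsigma_k$. Condition (A) is weaker than the hypothesis implicit in the original proof, and it can be neither deleted nor relaxed from $o$ to $O$.

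## References

[1] K. Aoyama, *Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space*, arXiv:1709.08901.

[2] K. Aoyama, Y. Kimura and F. Kohsaka, *Strong convergence theorems for strongly relatively nonexpansive sequences and applications*, J. Nonlinear Anal. Optim., **3** (2012), 67–77.

[3] P. Barros, R. Behling, V. Guigues and L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451.

[4] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

[5] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonom. i Mat. Metody, **12** (1976), 747–756.

[6] P.E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16** (2008), 899–912.

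[7] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., **29** (1962), 341–346.

[8] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., **75** (2012), 742–750.

[9] B. Tan, L. Liu and X. Qin, *Strong convergence of inertial extragradient algorithms for solving variational inequalities and fixed point problems*, arXiv:2007.02746.

[10] B. Tan, Z. Zhou and S. Li, *Viscosity-type inertial extragradient algorithms for solving variational inequality problems and fixed point problems*, J. Appl. Math. Comput., **68** (2022), 1387–1411.

[11] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., **38** (2000), 431–446.

[12] P.T. Vuong, *On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities*, J. Optim. Theory Appl., **176** (2018), 399–409.

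[13] N. Wairojjana, N. Pholasa, C. Khunpanuk and N. Pakkaranang, *Accelerated strongly convergent extragradient algorithms to solve variational inequalities and fixed point problems in real Hilbert spaces*, Nonlinear Funct. Anal. Appl., **29**(2) (2024), 307–332.

[14] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66** (2002), 240–256.

[15] Y. Yao, M. Postolache and Y.C. Liou, *Strong convergence of a self-adaptive method for the split feasibility problem*, Fixed Point Theory Appl., **2013** (2013), Article ID 201.
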